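# Tight Approximation Ratios for Path Consistency with Minimum Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The PCME (Path Consistency with Minimum Edges) problem asks for the fewest edges of a graph that explain all the others through a given set of removal rules. Its stage 2 version does not count the forced edges. Chang stated that a greedy algorithm approximates stage 2 within $\ln N$, where $N$ is the number of edges that the forced edges leave unexplained. We show that this algorithm can be off by a polynomial factor, and that the best possible ratio depends on the order $d$ of the rules.

For $d=1$ we achieve ratio $\ln N+3/2$ for stage 2 and ratio $\ln\Delta+2$ for the original problem, where $\Delta$ is the maximum degree. Neither leading constant can be lowered unless P = NP. The same results show that, unless P = NP, the approximation threshold of the minimum 2-spanner problem on $n$ nodes is $(1\pm o(1))\ln n$. For every fixed $d\ge2$ we achieve ratio $4N^{1-1/d}$. We prove that this exponent is optimal for stage 2 under the Satisfiability Hypothesis, which says that 3SAT with $m$ clauses needs time $2^{m^{1-o(1)}}$.

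## 1 Introduction

The PC algorithm [15] builds a causal graph by deleting edges whose endpoints are conditionally independent given some common neighbours. One deletion can destroy the justification for another, so the output depends on the order of the tests. Chang [2] proposed listing all the justifications first and then keeping as few edges as possible. This is the PCME problem.

Chang reduced *Set Cover* to the problem and stated a matching logarithmic ratio for a greedy algorithm [2, Theorems 5 and 6]. The reduction is correct, but the upper bound is not, as we show in Section 3. A rule may need several new edges at once, and the algorithm looks at only one edge at a time.

In this article, we determine the ratio for every fixed order. The table gives the results for polynomial-time algorithms. Here $\varepsilon>0$ is any constant, SH is the Satisfiability Hypothesis, and the other terms are defined below.

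| Order | Objective | Ratio achieved | Ratio ruled out | Lower bound assumes |
|---|---|---|---|---|
| 1 | original | $\ln\Delta+2$ | $(1-\varepsilon)\ln n$ | P ≠ NP |
| 1 | stage 2 | $\ln N+3/2$ | $(1-\varepsilon)\ln N$ | P ≠ NP |
| fixed $d\ge2$ | stage 2 | $4N^{1-1/d}$ | $N^{1-1/d-\varepsilon}$ | SH |

The lower bound in the second row is Chang's reduction combined with the theorem of Dinur and Steurer [6]. We include it for completeness.

The closest earlier work for order one concerns 2-spanners. Kortsarz and Peleg [10] obtained ratio $O(\log(|E|/|V|))$ by repeatedly adding a densest star, and Elkin and Peleg [7] extended this to the client-server version. Kortsarz [9] proved an $\Omega(\log n)$ lower bound. To our knowledge, the leading constant had not been determined. We use the densest star idea and the approach of Kortsarz's reduction. The direct analysis of stars loses a factor of two, because every edge belongs to two stars. Our contribution is to remove this factor.

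For higher orders, we start from a construction of Dinur and Manurangsi [5]. They used it to prove hardness $N^{1/4-o(1)}$ for Directed Steiner Network with $N$ demands, assuming the Exponential Time Hypothesis. That hypothesis has since been refuted, while SH remains open; see [13]. Manurangsi, Rubinstein and Schramm [12] reached the exponent $1/2$ for that problem under a strong planted clique hypothesis. The analysis in [5] treats one label per variable. Ours treats polynomially many labels per variable, which gives the tight exponent for every $d$ from a worst-case assumption.

The rest of this section fixes the notation. Section 2 proves the lower bounds. Section 3 gives the counterexamples and our algorithm, and Section 4 proves its ratios. Sections 5 and 6 discuss the scope of the results and conclude.

### The PCME Problem

**Definition 1.** A *PC region* is a graph $G=(V,E)$ with a list $R$ of *removal rules*. A rule is a pair $((i,j),S)$, where $ij\in E$ and $S$ is a nonempty set of common neighbours of $i$ and $j$. Its *dependent edge* is $ij$, and its *explanatory edges* are $is$ and $js$ for $s\in S$. The *order* of the region is the largest $|S|$.

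As in the reduction of [2], any such list is a legal input. We write $n=|V|$, and $\Delta$ for the maximum degree of $G$.

**Problem 1 (the original problem).** Find a smallest $F\subseteq E$ such that every edge outside $F$ is the dependent edge of a rule whose explanatory edges all lie in $F$.

Suppose that $R$ contains $((i,j),\{u\})$ for every edge $ij$ and every common neighbour $u$. Then the feasible sets are exactly the 2-spanners of $G$. So the minimum 2-spanner problem is a special case of order one.

Following [2], let $E_1$ be the set of edges that have no rule. These edges are forced, and we call all other edges *optional*. Let $E_4$ be the set of optional edges that have no rule whose explanatory edges all lie in $E_1$. Put $N=|E_4|$; we may assume $N\ge1$. A set $A$ of optional edges *explains* $e\in E_4$ if $e\in A$, or if some rule for $e$ has all its explanatory edges in $A\cup E_1$.

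**Problem 2 (stage 2).** Find a smallest set $A$ of optional edges that explains every edge of $E_4$.

Chang also excludes a class $E_2$ of edges from $A$. These edges explain nothing, so this makes no difference.

Let $k$ be the optimum of Problem 2. Then $1\le k\le N$, and the optimum of Problem 1 is $\mathrm{OPT}=|E_1|+k$. Any ratio for Problem 2 therefore also holds for Problem 1.

## 2 Hardness of the PCME Problem

### A Covering Gadget

We first extend Chang's gadget to any order.

**Definition 2.** Let $L$ be a set of *labels*, and let $H_1,\dots,H_N$ be nonempty families of $d$-element subsets of $L$. A *cover* is a subset of $L$ that contains a member of every $H_j$.

**Lemma 1.** From these families one can construct, in polynomial time, a region of order $d$ with $|E_4|=N$ and the following properties. A cover $W$ gives a stage 2 solution of size $|W|$. A stage 2 solution $A$ gives, in polynomial time, a cover of size at most $d|A|$.

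*Proof.* Take the labels and new nodes $c,o,x_1,\dots,x_N$. For all $w\in L$ and all $j$, add the edges $oc$, $ow$, $cw$, $cx_j$ and $x_jw$. Add the rules $((c,w),\{o\})$, and the rules $((c,x_j),S)$ for $S\in H_j$.

The edges $oc$, $ow$ and $x_jw$ form $E_1$, and the edges $cx_j$ form $E_4$. A cover $W$ gives the solution $\{cw:w\in W\}$. Conversely, given $A$, take every $w$ with $cw\in A$, and add one member of $H_j$ for every $cx_j\in A$. This is a cover. □

### Regions of Order One

We use the following result [6, Corollary 1.5]. For every $\alpha>0$, it is NP-hard to approximate *Set Cover* within $(1-\alpha)$ times the natural logarithm of the instance size.

Let a *Set Cover* instance have universe $U$, sets $\mathcal S$ and optimum $\kappa$. Put $\sigma=|U|+|\mathcal S|$, which is at most the instance size. Build a graph on $U\cup\mathcal S\cup Z\cup\{o,o'\}$, where $|Z|=\sigma$, as follows.

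1. Join each element to the sets that contain it.
2. Join every node of $Z$ to all of $U\cup\mathcal S$.
3. Join $o$ to all of $U\cup\mathcal S$, and join $o'$ to all of $Z\cup\mathcal S$.

The graph has $n=2\sigma+2$ nodes.

**Lemma 2.** This graph has a 2-spanner with $\sigma(\kappa+3)$ edges. Any 2-spanner $F$ gives, in polynomial time, a set cover of size at most $|F|/\sigma$.

*Proof.* Fix an optimal set cover $\mathcal C$. Take all edges at $o$, all edges at $o'$, and all edges between $Z$ and $\mathcal C$. For each element, also take one edge to a set of $\mathcal C$ that contains it. The number of edges is
$$\sigma+(\sigma+|\mathcal S|)+\sigma\kappa+|U|=\sigma(\kappa+3).$$
Edges between $U$ and $\mathcal S$ are spanned through $o$, and edges between $Z$ and $\mathcal S$ through $o'$. Edges between $Z$ and $U$ are spanned through $\mathcal C$.

Conversely, some $z\in Z$ has at most $|F|/\sigma$ edges in $F$. The common neighbours of $z$ and an element $x$ are exactly the sets containing $x$. Take the sets joined to $z$ in $F$, and one set containing each element joined to $z$ in $F$. These sets cover $U$. □

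**Theorem 3.** Let $\varepsilon>0$. For regions of order one, it is NP-hard to approximate Problem 1 within $(1-\varepsilon)\ln n$, even for the minimum 2-spanner problem. It is also NP-hard to approximate Problem 2 within $(1-\varepsilon)\ln N$.

*Proof.* If $\kappa\le6/\varepsilon$, exhaustive search finds an optimal set cover. Otherwise, by Lemma 2, the first ratio gives a set cover of size at most
$$(1-\varepsilon)\ln(2\sigma+2)\,(1+\varepsilon/2)\kappa\le(1-\varepsilon/4)\,\kappa\ln\sigma$$
for large $\sigma$. Achieving this is NP-hard.

For Problem 2, apply Lemma 1 with $d=1$, $L=\mathcal S$ and $H_x=\{\{S\}:x\in S\}$ for $x\in U$. Then $N=|U|$, and the optimum is preserved. □

### Linked Nodes in Coloured Graphs

For higher orders we need a lemma about graphs whose nodes have colours. Fix positive integers $\ell$ and $\tau$.

**Definition 3.** Two nodes are *linked* if, for every set $\Psi$ of at most $\tau$ colours, they are joined by a walk with at most $2\ell$ edges and no interior node coloured from $\Psi$.

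The proof below grows balls, as is done to find small clique subdivisions [11]. It then picks a popular endpoint, in the spirit of dependent random choice [8].

**Lemma 4.** Let $K,s$ be positive integers and put $\psi=(sK)^2\tau$. Suppose that a nonempty graph has at most $K^\ell$ nodes, and that every node has neighbours of at least $\ell\psi+sK$ different colours. Then there are $s$ pairwise linked nodes of different colours.

*Proof.* For a node $v$ and a colour set $\Phi$, consider the $j$-edge walks from $v$ in which no node after the first has a colour in $\Phi$. Let $B_j(v,\Phi)$ be the set of their endpoints. For $0\le j\le\ell$, put
$$b_j=\min\{|B_j(v,\Phi)| : v \text{ a node},\ |\Phi|\le(\ell-j)\psi\}.$$
The degree condition gives $b_j\ge1$. Since $b_0=1$ and $b_\ell\le K^\ell$, some $j<\ell$ satisfies $b_{j+1}\le Kb_j$. Choose $v$ and $\Phi$ attaining $b_{j+1}$, and put $B=B_{j+1}(v,\Phi)$.

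Choose a set $X$ of $sK$ neighbours of $v$ whose colours are different and lie outside $\Phi$. For each pair in $X$ that is not linked, choose a set of at most $\tau$ colours that witnesses this. Let $\Psi$ be the union of these sets. Then $|\Psi|\le\psi$, so $|\Phi\cup\Psi|\le(\ell-j)\psi$.

For each $u\in X$, the set $B_j(u,\Phi\cup\Psi)$ is contained in $B$ and has size at least $b_j\ge|B|/K$. Hence some $y\in B$ lies in this set for at least $s$ nodes $u\in X$. For any two of these nodes, join their walks at $y$. The result has $2j\le2\ell$ edges and no interior node coloured from $\Psi$. If the pair were not linked, this walk would contradict its witness. □

### Regions of Higher Order

The Satisfiability Hypothesis is due to Stearns and Hunt [16]. In an equivalent form, it says that for no $\eta>0$ can 3SAT with $m$ clauses be decided in time $O(2^{m^{1-\eta}})$ [13, Lemma 2.1]. We use the following consequence of the quasi-linear PCP theorem [1, 4], stated in [13, Corollary 5.1].

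> Under SH there is a constant $\rho>0$ with this property. For no $\eta>0$ can an $O(2^{m^{1-\eta}})$-time algorithm distinguish satisfiable 3CNF formulas with $m$ clauses from those in which every assignment violates at least $\rho m$ clauses.

Fix $d\ge2$ and $\varepsilon>0$. Choose an integer $h>3/\varepsilon$ and put $\ell=dh$. For a power of two $q$, put
$$K=q^{2\ell+10},\qquad Q=K^h.$$
Given a formula with $m$ clauses, take the largest such $q$ with $Q^{4\ell}\le m$. Then $q=\Theta(m^\gamma)$ for a constant $\gamma>0$. We may assume that $m$ is large enough that $q\ge4\ell^2$ and $q>4/\rho$.

The *colours* are the elements of the field $\mathbb F_Q$. Divide the clauses as evenly as possible into $Q^{4\ell}$ *blocks*, indexed by the polynomials $\pi$ over $\mathbb F_Q$ of degree less than $4\ell$. A fraction $\beta$ of the blocks contains at most $2\beta m$ clauses.

Fix $Y\subseteq\mathbb F_Q$ of size $Q/q$. A colour $a$ *sees* the block $\pi$, and its clauses, if $\pi(a)\in Y$. For a uniformly random block, each colour sees it with probability $1/q$. Any $4\ell$ of these events are independent.

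**Lemma 5.** Let $C_1,\dots,C_r$ be pairwise disjoint colour sets, each of size at most $b\le2\ell$. For all but a fraction $q^b/r$ of the blocks, there is an $i$ such that every colour of $C_i$ sees the block.

*Proof.* Let $\xi$ count such indices $i$ for a random block. It is a sum of pairwise independent indicators, so $\operatorname{Var}\xi\le\mathbb E\xi$. Also $\mathbb E\xi\ge rq^{-b}$. Chebyshev's inequality gives $\Pr[\xi=0]\le1/\mathbb E\xi\le q^b/r$. □

As in [5], a *label* of colour $a$ is a pair $(a,f)$, where $f$ is an assignment to the variables of the clauses seen by $a$ that satisfies those clauses. A colour sees at most $2m/q$ clauses, so there are at most $Q2^{6m/q}$ labels. Two labels are *adjacent* if they have different colours and agree on their common variables.

For each set $I$ of $d$ colours, let $H_I$ consist of all sets of $d$ pairwise adjacent labels whose colour set is $I$. There are $N=\binom Qd$ such families.

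If the formula is satisfiable, the restrictions of one satisfying assignment form a cover of size $Q$. In particular, if some $H_I$ is empty, we can declare the formula unsatisfiable. So we assume that no $H_I$ is empty.

**Lemma 6.** If there is a cover $W$ with $|W|\le N/K^{3d}$, then some assignment violates at most $4m/q$ clauses.

*Proof.* For each $I$, choose one member of $H_I$ contained in $W$. While some label of $W$ lies in fewer than $K^{3d}$ of the remaining chosen sets, delete the label and those sets. Fewer than $|W|K^{3d}\le N$ sets are deleted, so a nonempty set $W'$ of labels remains.

Each label of $W'$ lies in at least $K^{3d}$ remaining sets, and these have different colour sets. If its neighbours in $W'$ have $p$ colours, then $p^{d-1}\ge K^{3d}$, so $p\ge K^3$. Also $|W'|\le N\le Q^d=K^\ell$.

Put $s=q^2$, $r=q^{2\ell+5}$ and $\tau=2\ell r$. Since $q\ge4\ell^2$,
$$\ell(sK)^2\tau+sK=\frac{2\ell^2}{q}K^3+q^2K\le K^3 .$$
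So Lemma 4 applies to the adjacency graph on $W'$. It gives pairwise linked labels $(a_1,f_1),\dots,(a_s,f_s)$ of different colours.

For each pair of these labels, choose $r$ walks between them, each with at most $2\ell$ edges. Choose the walks one after another, each time forbidding the interior colours already used for this pair. At most $\tau$ colours are ever forbidden, so this is possible. The interior colour sets of the $r$ walks are pairwise disjoint, and each has size at most $2\ell$.

Call a block *good* if both of the following hold.

1. Some $a_i$ sees it.
2. For every pair of the $s$ labels, one of its $r$ walks has only interior colours that see it.

By Lemma 5, the fraction of blocks that are not good is at most
$$\frac qs+s^2\,\frac{q^{2\ell}}r=\frac2q .$$

For a variable $x$, put $g(x)=f_j(x)$, where $j$ is the least index such that $f_j$ assigns $x$. If there is no such index, choose $g(x)$ arbitrarily.

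Let $C$ be a clause in a good block, seen by $a_i$. Let $x$ be a variable of $C$, and let $j$ be the index that defines $g(x)$. If $j\ne i$, take the walk between the $i$-th and $j$-th labels given by condition 2. Its interior labels assign $x$ because their colours see $C$, and its two ends assign $x$ as well. Consecutive labels agree, so $f_i(x)=f_j(x)=g(x)$.

Thus $g$ agrees with $f_i$ on the variables of $C$, and so it satisfies $C$. The blocks that are not good contain at most $4m/q$ clauses. □

**Theorem 7.** Assume SH. For every fixed $d\ge2$ and $\varepsilon>0$, no polynomial-time algorithm approximates Problem 2 on regions of order $d$ within $N^{1-1/d-\varepsilon}$.

*Proof.* Apply Lemma 1 to the families $H_I$. If the formula is satisfiable, then $k\le Q$. If every assignment violates at least $\rho m>4m/q$ clauses, then Lemmas 1 and 6 give $k>N/(dK^{3d})$.

We have $Q=\Theta(N^{1/d})$ and $K^{3d}=Q^{3d/h}=\Theta(N^{3/h})$. The gap between the two cases is therefore $\Omega(N^{1-1/d-3/h})$, which exceeds $N^{1-1/d-\varepsilon}$ for large $m$.

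The region is built in time $2^{O(m/q)}m^{O(1)}=2^{O(m^{1-\gamma})}$. A polynomial-time algorithm with the stated ratio would thus distinguish the two cases in time $O(2^{m^{1-\gamma/2}})$. This contradicts SH. □

## 3 A Greedy Algorithm

### Why Single Edges Are Not Enough

The algorithm of [2] repeatedly selects the one edge that newly explains the most edges of $E_4$. Its analysis assumes that if $k$ edges together explain $r$ edges, then one of them explains at least $r/k$. This is false.

**Lemma 8.** The stage 2 ratio of that algorithm can be as large as $\sqrt N/2$ for order one, and $N/2$ for order two.

*Proof.* For order one, take nodes $c,o,a_1,\dots,a_p,b_1,\dots,b_p$. Join each of $c$ and $o$ to every other node, and add all edges $a_ib_j$. The rules are $((c,a_i),\{o\})$, $((c,b_j),\{o\})$ and $((a_i,b_j),\{c\})$. Then $E_4$ consists of the $N=p^2$ edges $a_ib_j$, and the $2p$ optional edges at $c$ explain them all.

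For order two, use Lemma 1 with $L=\{a,b\}$ and every $H_j=\{L\}$. The edges $ca$ and $cb$ explain all of $E_4$.

In both regions, an edge of $E_4$ explains only itself, and no edge outside $E_4$ explains anything until another such edge has been selected. The algorithm therefore selects all $N$ edges of $E_4$. □

### Moves

Our algorithm adds several edges at a time. A *move* consists of a nonempty set $T$ of optional edges and a set $X\subseteq E_4$ of edges explained by $T$. There are three kinds.

- **Edge moves.** $T$ is one optional edge, and $X$ is everything it explains.
- **Star moves.** For a node $u$, $T$ is any nonempty set of optional edges at $u$. The set $X$ consists of $T\cap E_4$ and every $ij\in E_4$ with $((i,j),\{u\})\in R$ and $ui,uj\in T\cup E_1$.
- **Rule moves.** $T$ is the set of optional explanatory edges of a rule, provided that $1\le|T|\le d$. The set $X$ is everything that $T$ explains.

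For order one we allow edge moves and star moves. For order $d\ge2$ we allow edge moves and rule moves.

**Algorithm 1**
```
1: A := empty set;  D := E_4
2: while D is not empty do
3:     choose an allowed move (T, X) of largest density |X ∩ D| / |T|
4:     A := A ∪ T;  D := D \ X
5: end while
6: return A for Problem 2, or A ∪ E_1 for Problem 1
```

Every edge of $D$ explains itself, so the chosen density is always at least 1. Hence there are at most $N$ iterations, and the output is feasible.

### Complexity

There are at most $|E|+|R|$ edge moves and rule moves, so they can be enumerated.

For star moves, fix $u$. An edge of $D$ that can belong to $X$ does so exactly when $T$ contains one specified edge, or two specified edges, at $u$. For a given $\lambda\ge0$, maximizing $|X\cap D|-\lambda|T|$ is thus a maximum closure problem, which one minimum cut solves [14].

Every density is a fraction $a/b$ with $0\le a\le N$ and $1\le b\le n$. Take the largest such fraction $\lambda$ for which the maximum is positive. A maximizer for this $\lambda$ is a densest star at $u$. If there is no such $\lambda$, every star at $u$ has density zero. So Algorithm 1 runs in polynomial time.

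## 4 Approximation

For real $t\ge1$, let $D_t$ be the set of edges removed from $D$ by iterations of density at most $t$. The next lemma is the usual charging argument for *Set Cover* [3], written as an integral.

**Lemma 9.** Every allowed move $(T,X)$ satisfies $|X\cap D_t|\le t|T|$. Moreover,
$$|A|\le\int_1^\infty\frac{|D_t|}{t^2}\,dt .$$

*Proof.* The set $D$ only shrinks, so the chosen densities never increase. If $D_t$ is nonempty, it therefore equals $D$ just before the first iteration of density at most $t$. At that moment no move has density above $t$. This proves the first claim.

In an iteration of density $\theta$, charge $1/\theta=\int_\theta^\infty t^{-2}\,dt$ to each removed edge. These charges add up to $|T|$. Summing over all iterations proves the second claim. □

Fix an optimal stage 2 solution $A^*$. For each $e\in E_4$, define a set $P(e)\subseteq A^*$ as follows. If $e\in A^*$, put $P(e)=\{e\}$. Otherwise, fix a rule by which $A^*$ explains $e$, and let $P(e)$ be its optional explanatory edges. The set $P(e)$ is nonempty because $e\in E_4$.

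### Regions of Order One

Give each $e\in E_4$ a *centre*. If $e\in A^*$, the centre is either endpoint of $e$. Otherwise it is the node $u$ of the fixed rule $(e,\{u\})$. If $e$ has centre $u$, then every star move $(T,X)$ at $u$ with $T\supseteq P(e)$ has $e\in X$.

**Theorem 10.** For regions of order one, Algorithm 1 approximates Problem 2 within $\ln N+3/2$.

*Proof.* Apply Lemma 9 to the star formed by the edges of $A^*$ at each node. The sizes of these stars add up to $2k$, so
$$|D_t|\le2kt. \tag{1}$$

The edges of $D_t$ with $|P(e)|=1$ are explained by the $k$ edge moves from $A^*$, so there are at most $kt$ of them. If $P(e)=\{ui,uj\}$, then $e=ij$, so there are at most $\binom k2$ edges with $|P(e)|=2$. Hence
$$|D_t|\le kt+k^2/2. \tag{2}$$

Suppose that $k^2\le N$. In Lemma 9, use (1) on $[1,k]$, use (2) on $[k,N/k]$, and use $|D_t|\le N$ beyond that. This gives
$$|A|\le2k\ln k+\Big(k\ln\frac N{k^2}+\frac k2\Big)+k=k\Big(\ln N+\frac32\Big).$$

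Suppose instead that $k^2>N$. Then $1\le N/k<\sqrt N$. Using (1) on $[1,N/k]$ and $|D_t|\le N$ beyond that gives
$$|A|\le2k\ln(N/k)+k\le k(\ln N+1).\qquad□$$

For Problem 1 we can replace $N$ by $\Delta$. We bound the same charge twice, once from the centres of the stars and once from their leaves. The degrees of the optimal solution cancel when the two bounds are added.

**Theorem 11.** For regions of order one, Algorithm 1 approximates Problem 1 within $\ln\Delta+2$.

*Proof.* Let $F^*=A^*\cup E_1$, and let $\delta_v$ be the degree of $v$ in $F^*$. For each ordered pair $(u,v)$ with $uv\in F^*$, put
$$\mu(u,v)=1+\big|\{e\in E_4\setminus A^*: e\text{ has centre }u\text{ and endpoint }v\}\big| .$$
If $uv\in A^*$, then at most $\mu(u,v)$ edges $e$ with centre $u$ have $uv\in P(e)$. The added 1 accounts for $e=uv$.

Fix $u$ and $t$, and let $T=\{uv\in A^*:\mu(u,v)>t\}$. Consider the edges $e\in D_t$ with centre $u$. By Lemma 9, at most $t|T|$ of them have $P(e)\subseteq T$. Each of the others has in $P(e)$ an edge $uv\in A^*$ with $\mu(u,v)\le t$. Summing over $u$ gives
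$$|D_t|\le\sum_{(u,v):\,uv\in A^*}\min\{t,\mu(u,v)\}.$$
For $\mu\ge1$ we have $\int_1^\infty\min\{t,\mu\}\,t^{-2}\,dt=1+\ln\mu$. Lemma 9 therefore gives
$$|A|\le2k+\Lambda,\qquad\text{where }\Lambda=\sum_{(u,v):\,uv\in F^*}\ln\mu(u,v).$$

We now bound $\Lambda$ twice, summing only over nodes of positive degree in $F^*$. An edge $vw\in E_4\setminus A^*$ with centre $u$ has $uw\in F^*$ and $w\neq v$. Hence $\mu(u,v)\le\delta_u$, and
$$\Lambda\le\sum_u\delta_u\ln\delta_u. \tag{3}$$

Next fix $v$. Each edge of $E_4\setminus A^*$ at $v$ has one centre and lies outside $F^*$. Hence $\sum_u\mu(u,v)\le\deg_G(v)\le\Delta$. This sum has $\delta_v$ terms, so concavity of the logarithm gives
$$\Lambda\le\sum_v\delta_v\ln\frac{\Delta}{\delta_v}. \tag{4}$$

Adding (3) and (4) gives $2\Lambda\le\sum_v\delta_v\ln\Delta=2\,\mathrm{OPT}\ln\Delta$. Therefore
$$|A\cup E_1|\le|E_1|+2k+\mathrm{OPT}\ln\Delta\le(\ln\Delta+2)\,\mathrm{OPT}.\qquad□$$

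Since $\Delta<n$, Theorems 3 and 11 give the following.

**Corollary 12.** The minimum 2-spanner problem can be approximated in polynomial time within $\ln\Delta+2\le\ln n+2$. Unless P = NP, it cannot be approximated in polynomial time within $(1-\varepsilon)\ln n$ for any $\varepsilon>0$.

### Regions of Higher Order

A rule of order $d$ has up to $2d$ explanatory edges. The exponent nevertheless depends on $d$ rather than $2d$, because few edges can need optional edges at both of their endpoints.

**Theorem 13.** For regions of order $d\ge2$, Algorithm 1 approximates Problems 1 and 2 within $4N^{1-1/d}$.

*Proof.* If $|P(e)|\le d$, then $P(e)$ is the edge set of an allowed move that explains $e$. The set $A^*$ has at most $k^d$ nonempty subsets of size at most $d$. By Lemma 9, at most $dtk^d$ edges of $D_t$ have $|P(e)|\le d$.

A rule has at most $d$ explanatory edges at each endpoint of its dependent edge. So if $|P(e)|>d$, both endpoints of $e$ are incident with $A^*$. There are at most $\binom{2k}2\le2k^2$ such edges.

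For $t\ge1$ we obtain $|D_t|\le(d+2)k^dt\le(2k)^dt$. We also have $|D_t|\le N$. A weighted geometric mean of these two bounds gives
$$|D_t|\le2k\,t^{1/d}N^{1-1/d}.$$
Finally, $\int_1^\infty t^{1/d-2}\,dt=d/(d-1)\le2$. Lemma 9 gives $|A|\le4kN^{1-1/d}$. This proves the ratio for Problem 2, and hence for Problem 1. □

By Theorem 7, the exponent $1-1/d$ is best possible for Problem 2 under SH.

## 5 Discussion

### The Scope of the Lower Bounds

In the regions of Theorem 7, $N$ is polylogarithmic in $n$ and almost all of the cost in Problem 1 comes from $E_1$. That theorem is therefore about stage 2 and the parameter $N$, which is the setting of [2, Theorems 5 and 6]. For $d\ge2$, we have not determined the best ratio in terms of $n$, or the best ratio for Problem 1. We also do not know whether SH can be replaced by P ≠ NP.

All our lower bounds treat the rule list as an input. We do not claim that the hard lists arise from the conditional independences of a probability distribution. The upper bounds hold for every list.

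### The Edge Weights

Chang also proposed a weighted version of the greedy algorithm. Lemma 8 applies to it, since unit weights are a special case, and so do our lower bounds. Our upper bounds count the edges of an optimal solution, and we have proved them only for unit weights.

## 6 Conclusion

The order of the removal rules determines how well the PCME problem can be approximated. For order one, the thresholds are $(1\pm o(1))\ln N$ for stage 2 and $(1\pm o(1))\ln n$ for the original problem, unless P = NP. The latter is also the threshold for minimum 2-spanners. For every fixed order $d\ge2$, the stage 2 threshold is $N^{1-1/d\pm o(1)}$ under SH. One greedy scheme, with moves suited to the order, attains all of these bounds.
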